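# A scale-free, frame-free controller is optimal up to constants among local gradient laws for simply connected triangulated formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best performance that local gradient control can give a planar formation whose position, orientation and size are all free. The formation is the vertex set of any triangulated simple polygon with angles at least $\theta$. We construct a linear nearest-neighbor controller by adding a self-stress to the least-squares similarity cost. Up to a constant, its Hessian dominates that of every gradient controller of bounded range and gain for the same task. It also matches, eigenvalue by eigenvalue, every such controller that may fix either the size or the orientation, including the distance-based and bearing-based laws. The constants depend only on $\theta$ and the range, not on the number of robots or the outline of the formation. With persistent visibility and bounded image scales, uncalibrated aerial cameras can run the controller on unicycles under arbitrary switching, losing only a constant factor in rate.

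## I. Introduction

A team that regulates only its shape can use very simple sensors, since it needs neither a unit of length nor a shared direction. One expects to pay for this simplicity. Each local view has its own unknown scale and rotation, and disagreements between views can accumulate across a large team. We show that for simply connected triangulated formations, and among local gradient laws, the price is at most a constant factor.

**The question raised by the aerial vision framework:** Aranda, Mezouar, López-Nicolás and Sagüés [1] control ground robots from several uncalibrated cameras. Each camera fits a similarity to the robots it sees and steers them toward the fitted template. This removes the scale information needed in [2], and convergence is proved for tree-like overlaps under a dwell-time condition. Two quantitative questions remain. How well can any local controller perform with this information? How much better could it do with a known scale, or with a compass?

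**Related literature on gain design:** Linear frame-free shape controllers are the complex Laplacians of Lin et al. [3]. The closest work to ours is that of Fathian et al. [4], who maximize the spectral gap of a Hermitian complex Laplacian by semidefinite programming. Recent programs treat large affine formations [5] and directed sensing [6]. They compute weights for one formation at a time. They do not identify the optimum in general, or compare it with distance-based [7] and bearing-based [8] control. Limits of local feedback are known for consensus-type laws on regular networks, where a global frame is available [9], [10]. Continuum energies on triangles are used for formation control in [11].

Several of our tools come from other fields. The triangle cost below is the least-squares conformal energy of [12], and the softness of conformal deformations is known in mechanics [13], [14]. The correspondence between liftings and self-stresses is Maxwell's [15], and stiffening by prestress is studied in [16]. Our splitting argument uses an operator of Friedrichs [17] and Ancona's Hardy inequality [18]. Our upper bound uses a normalized Cauchy kernel in the manner of Ahlfors [19].

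**Statement of contributions:** For every triangulated simple polygon with angles at least $\theta$, we construct a Hermitian gain matrix $K$ supported on its edges. All comparisons below hold up to constants and concern Hessians at the target.

- $K$ dominates every local gradient law of bounded gain that leaves similarities free (Theorem 1(b)). One formula therefore approximately solves the gain design problem for all eigenvalues at once.
- $K$ is as fast and as resistant to noise as every such law that fixes either the size or the orientation (Theorem 1(c)). The reason is that $K$ is equivalent to the distance and bearing stiffnesses connected in series (Theorem 1(a)).
- The rate of $K$ is retained by unicycles under switching uncalibrated cameras, provided that each robot is seen regularly together with its neighbors (Theorem 2).

Section VI shows that the prestress is needed, and that the optimality of $K$ can fail when the formation has a hole.

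## II. System description and operating assumptions

We identify the plane with $\mathbb C$. On $\mathbb C^n$ we use $\langle z,z'\rangle=\operatorname{Re}z^*z'$, and we write $H[z]=\langle z,Hz\rangle$.

**Template and topology:** The template points $p_1,\dots,p_n$ are the vertices of a conforming triangulation of a simple polygon with interior $\Omega$. All angles are at least $\theta>0$, and the triangle sizes may vary freely. Robots joined by an edge are neighbors. For an edge $e$ from $j$ to $k$, let $d_ez=z_k-z_j$ and $t_e=d_ep/|e|$. Let $\delta(x)$ be the distance from $x$ to $\mathbb C\setminus\Omega$.

**Task:** The positions $z\in\mathbb C^n$ must converge to a point of $\mathcal S=\{ap+b\mathbf 1:a,b\in\mathbb C\}$.

**Perception:** As in [1], a camera faces downward and identifies the robots. Its image is related to the ground by an unknown, time-varying, orientation-preserving similarity.

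**Vehicle dynamics:** Controllers are compared on single integrators. Unicycles are treated in Sections IV and V-F.

**Competing controllers:** A *local gradient law of range $m$* is $\dot z=-\nabla U(z)$, where $U$ is $C^2$ near $p$ and has a local minimum at $p$. Its Hessian $H\succeq0$ at $p$ must satisfy $\|H\|\le1$, which fixes the time unit. The $2\times2$ block $H_{jk}$ must vanish when $j$ and $k$ are more than $m$ edges apart. Let $\mathcal N=\{i\omega p+b\mathbf 1:\omega\in\mathbb R,\ b\in\mathbb C\}$. The law is of

- *distance type* if $H\mathcal N=0$, as happens when translated and rotated copies of $p$ are equilibria;
- *bearing type* if $H(i\mathcal N)=0$, as happens when translated and dilated copies are equilibria;
- *shape type* if it is of both types, that is, $H\mathcal S=0$.

The standard distance and bearing stiffnesses are $R(z)$ and $R(iz)$, where
$$R(z)=\sum_e\big(\operatorname{Re}\bar t_e\,d_ez\big)^2 .$$
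Their series connection is
$$P(z)=\min_{z=z'+z''}\big(R(z')+R(iz'')\big).$$

**Performance:** Let $\mu_1(H)\le\dots\le\mu_{2n-4}(H)$ be the eigenvalues on $\mathcal S^\perp$ of the form $\hat H[z]=\min_{s\in\mathcal S}H[z+s]$. For a law of shape type these are the decay rates. For the other types they bound the decay rates from above, by interlacing, so this definition can only favor those laws. Under unit white noise, the shape error of the linearized system has steady-state variance $\operatorname{Var}(H)=\frac12\sum_k\mu_k(H)^{-1}$.

**Conventions:** The constants $c,C>0$ depend only on $\theta$, and on $m$ when a competing law is involved. We write $\asymp$ for two-sided bounds with such constants. Norms of functions are in $L^2(\Omega)$.

A triangle $T$ has diameter $h_T$ and centroid $x_T$, and $\tilde T$ is the union of the triangles meeting $T$. For each robot fix a triangle $T_j\ni p_j$, and put $h_j=h_{T_j}$ and $x_j=x_{T_j}$. The angle bound gives three facts.

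- **G1:** Degrees are bounded and $|T|\asymp h_T^2$. The triangles at a vertex form a fan, and all their edges have comparable lengths.
- **G2:** For $x\in T\cap\Omega$, the disc $D(x,c\min\{h_T,\delta(x)\})$ lies in $\tilde T$. If no vertex of $T$ is on $\partial\Omega$, then $\delta\ge ch_T$ on $T$.
- **G3:** If $T'$ is a bounded number of edges from $T$, then $x_T$ and $x_{T'}$ are joined by a *short path*. It crosses boundedly many triangles, has length at most $Ch_T$, and satisfies $\delta\ge ch_T$.

For G2, note that the hat function of some vertex of $T$ is at least $1/3$ at $x$ and has gradient at most $C/h_T$. For G3, pass through centroids and midpoints of common edges.

Two points of $\Omega$ are *close* if $|x-y|\le\Lambda\min\{\delta(x),\delta(y)\}$, where $\Lambda$ is a sufficiently large constant. Close points have comparable values of $\delta$.

## III. Prestress-based gain computation

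Let $f$ be the piecewise affine map with $f(p_j)=z_j$. Its complex derivatives on $T$ are constants $a_T=\partial f$ and $b_T=\bar\partial f$. Define
$$E(z)=\|\bar\partial f\|^2=\sum_{T=(j,k,l)}\frac{|z_j(p_k-p_l)+z_k(p_l-p_j)+z_l(p_j-p_k)|^2}{16|T|}.$$
Up to bounded positive weights, this is the cost of [1] with one camera per triangle. Continuity of $f$ across a common edge gives
$$|a_T-a_{T'}|\le|b_T|+|b_{T'}|. \tag{1}$$
Hence $E$ vanishes exactly on $\mathcal S$.

The relative elongation of an edge $e$ of $T$ is $\operatorname{Re}a_T+\operatorname{Re}(b_T\bar t_e^{\,2})$. The three edge directions are separated by at least $\theta$, so
$$R(z)\asymp W(f),\qquad\text{where } W(u)=\|\bar\partial u\|^2+\|\operatorname{Re}\partial u\|^2. \tag{2}$$
The quantity $W(u)$ is comparable to the squared norm of the symmetric gradient of $u$.

The cost $E$ barely resists conformal bending of the whole formation. We correct this with a term that has no local sign. Let $\psi$ be real, piecewise affine and zero on $\partial\Omega$, and extend it by zero. Its distributional Laplacian has a constant density $\sigma_e$ on each edge, equal to the jump of the normal derivative. Put
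$$s_e(\psi)=\frac{\sigma_e}{|e|},\qquad Q_\psi(z,z')=\sum_e s_e(\psi)\,\overline{d_ez}\,d_ez' .$$
The jumps of $\nabla\psi$ around a vertex add up to zero. Thus $\sum_k s_{jk}(p_k-p_j)=0$ for each $j$, and $Q_\psi$ vanishes when either argument is in $\mathcal S$.

**Algorithm 1** (offline computation of the gains).

1. Call a vertex *deep* if neither it nor any neighbor lies on $\partial\Omega$.
2. Set $\psi(p_j)=0$ at the other vertices. At deep vertices set
$$\psi(p_j)=\int_\Omega\Big(1-\frac{4|p_j-w|^2}{\delta(w)^2}\Big)_+^2\,dw ,$$
where $dw$ is area measure.
3. Define the Hermitian matrix $K$ by
$$K[z]=\gamma\big(E(z)+\eta\,Q_\psi(z,z)\big).$$

The constants $\eta,\gamma>0$ depend only on $\theta$ and are fixed in Proposition 1. Restricting the integral to $|w-p_j|\le\delta(p_j)/5$ shows that $\psi(p_j)\ge c\,\delta(p_j)^2$ at deep vertices.

**Property 1:** $K$ couples only neighbors, $K\mathcal S=0$, and $|s_e(\psi)|\le C$ for all $e$.

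*Proof.* Only the last claim needs an argument. For $w\in\Omega$ let
$$\chi_w(x)=\delta(w)^2\big(1-4|x-w|^2/\delta(w)^2\big)_+^2 .$$
Let $\psi_w$ be piecewise affine, equal to $\chi_w$ at deep vertices and to zero at the others. Then
$$\psi=\int_\Omega\psi_w\,\delta(w)^{-2}dw. \tag{3}$$

The gradient of $\chi_w$ has an absolute Lipschitz constant, and $\chi_w\le4\delta^2$. A vertex that is not deep has $\delta(p_j)\le Ch_j$. So, on the triangles adjacent to $e$, the vertex values of $\psi_w$ are within $C|e|^2$ of a Taylor polynomial of $\chi_w$ of degree one. This gives $|s_e(\psi_w)|\le C$.

Let $\Sigma_w$ be the union of the triangles with a deep vertex in $D(w,\delta(w)/2)$. It contains every edge with $s_e(\psi_w)\ne0$. By G2, $\delta\ge ch_T$ on each of its triangles $T$. Hence every point of $\Sigma_w$ is reached from $w$, through a deep vertex, by a broken line of length at most $C\delta(w)$ whose points are close to $w$. It follows that
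$$\sum_{e\subset\Sigma_w}|e|^2\le C\delta(w)^2,\qquad \int_{\{w:\,e\subset\Sigma_w\}}\delta(w)^{-2}dw\le C. \tag{4}$$
The claim follows from (3) and (4). ∎

## IV. Coordinated ground robot control scheme

Let $u=-Kz$. Suppose that a camera sees robot $j$ and its neighbors at image points $y_k=az_k+b$. Since $K\mathbf 1=0$, it can compute $-\sum_kK_{jk}y_k=au_j$. It also sees the heading $\vartheta_j$ of the robot, so it can express this vector in the robot's frame and transmit
$$\rho_j=r_j\,u_je^{-i\vartheta_j},\qquad r_j=|a|.$$
Commands from different cameras are positive multiples of one another. A robot that receives several simply averages them, and $r_j$ then denotes the average scale. No scale ratios have to be exchanged. We set $r_j=0$ when no command arrives.

**Control law:** For the unicycle $\dot z_j=v_je^{i\vartheta_j}$, $\dot\vartheta_j=\omega_j$, take gains $k_v,k_\omega>0$ and
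$$v_j=k_v\operatorname{Re}\rho_j,\qquad \omega_j=k_\omega\frac{\operatorname{Im}\rho_j}{|\rho_j|}, \tag{5}$$
with $\omega_j=0$ if $\rho_j=0$. This is the projection law used in [4], [20], with a normalized turning rate. Solutions are understood in the sense of Filippov.

## V. Performance and stability analysis

### A. Preliminary results

Given $z$, define
$$g(x)=\frac1\pi\int_\Omega\frac{\bar\partial f(y)}{x-y}\,dy,\qquad F=f-g,\qquad B(z)=\int_\Omega\delta^2|F''|^2 .$$
We use the standard properties of the Cauchy and Beurling transforms [21, Ch. 4]. The function $g$ is continuous and locally in $W^{1,2}$, it satisfies $\bar\partial g=\bar\partial f$ in $\Omega$, and $\int_{\mathbb C}|\partial g|^2=E$. Thus $F$ is holomorphic in $\Omega$ and $F'\in L^2$. The quantity $B$ measures conformal bending. Put
$$\varepsilon_T^2=\int_{\tilde T}\big(|\bar\partial f|^2+|\partial g|^2\big),\qquad\text{so that}\quad \sum_T\varepsilon_T^2\le CE .$$

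**Lemma 1:** Let $h(x)=h_T$ on $T$. Then
$$\int_\Omega\min\{h,\delta\}^2|F''|^2\le CE. \tag{6}$$
At every $x\in T$ with $\delta(x)\ge ch_T$, the gradient of $g|_T$ and $F''$ satisfy
$$h_T|\nabla g(x)|+h_T^2|F''(x)|\le C\varepsilon_T. \tag{7}$$

*Proof.* Let $r=r(x)=c\min\{h_T,\delta(x)\}$, as in G2, with $c\le1/2$. On $D(x,r)$ we have $F'-a_T=(\partial f-a_T)-\partial g$. By (1), the first term is at most $C\varepsilon_T/h_T$. Cauchy's estimates give
$$|F'(x)-a_T|^2+r^2|F''(x)|^2\le C\frac{\varepsilon_T^2}{h_T^2}+\frac C{r^2}\int_{D(x,r)}|\partial g|^2 .$$
Since $\partial g=a_T-F'$ and $\bar\partial g=b_T$ on $T$, this proves (7). For (6), integrate in $x$ and apply Fubini's theorem, using $r(y)\asymp r(x)$ for $y\in D(x,r(x))$. ∎

For a harmonic function $\varphi$ on $\Omega$, let $\varphi^\sharp(x)$ be the supremum of $|\varphi(y)|+\delta(y)|\nabla\varphi(y)|$ over all $y$ close to $x$. Let $N(x)$ be the set of points that are close to $x$ when $\Lambda$ is replaced by $2\Lambda+1$.

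**Lemma 2:** For every weight $\kappa\ge0$,
$$\int_\Omega\kappa\,(\varphi^\sharp)^2\le C\int_\Omega|\varphi(y)|^2\Big(\delta(y)^{-2}\int_{N(y)}\kappa\Big)dy .$$

*Proof.* If $y$ is close to $x$, then $D(y,\delta(y)/2)\subset N(x)$. Interior estimates for harmonic functions give $\varphi^\sharp(x)^2\le C\delta(x)^{-2}\int_{N(x)}|\varphi|^2$. The relation $y\in N(x)$ is symmetric, so Fubini's theorem gives the claim. ∎

### B. Stiffness supplied by the prestress

**Proposition 1:** For suitable $\eta(\theta)$ and $\gamma(\theta)$, we have $\|K\|\le1$ and $K[z]\ge c\,(E(z)+B(z))$ for all $z$.

*Proof.* We also write $F$ and $g$ for their vectors of vertex values, so that $z=F+g$. Let $\Sigma$ be the union of the triangles with a deep vertex. It supports $\psi$, and (7) holds on it by G2. We estimate the three parts of $Q_\psi(z,z)$.

*The part in $g$.* By (7),
$$\sum_{e\subset\Sigma}|d_eg|^2\le CE. \tag{8}$$
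Property 1 then gives $|Q_\psi(g,g)|\le CE$.

*The part in $F$.* Let $\langle F'\rangle_e$ be the mean of $F'$ along $e$. Then $d_eF=\langle F'\rangle_e\,d_ep$, and so
$$s_e|d_eF|^2=\sigma_e\int_e|F'|^2ds-\sigma_e\int_e|F'-\langle F'\rangle_e|^2ds .$$
The last term has modulus at most $C|e|^4\sup_e|F''|^2$. By (7), these terms add up to at most $CE$. The first terms add up to the distribution $\Delta\psi$ applied to $|F'|^2$. Since $\Delta|F'|^2=4|F''|^2$,
$$Q_\psi(F,F)\ge4\int_\Omega\psi|F''|^2-CE .$$
Where $\delta\ge C_0h$, for a large constant $C_0$, all three vertices of the triangle are deep and $\psi\ge c\delta^2$. Elsewhere $\delta\le C_0\min\{h,\delta\}$ and $\psi\ge0$. Hence (6) gives
$$Q_\psi(F,F)\ge cB-CE .$$

*The mixed part.* Fix $w\in\Omega$. Since $Q_{\psi_w}$ vanishes on $\mathcal S$, we may replace $F$ by $F-F'(w)p$. Integrating $F''$ along the broken lines in the proof of Property 1 gives
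$$|F'-F'(w)|\le C\delta(w)\,(F'')^\sharp(w)\quad\text{on }\Sigma_w .$$
By Cauchy–Schwarz and the first bound in (4),
$$|Q_{\psi_w}(F,g)|\le C\delta(w)^2\,(F'')^\sharp(w)\Big(\sum_{e\subset\Sigma_w}|d_eg|^2\Big)^{1/2}.$$
Integrate as in (3) and apply Cauchy–Schwarz again. Lemma 2 with $\kappa=\delta^2$, the second bound in (4), and (8) yield $|Q_\psi(F,g)|\le C\sqrt{BE}$.

Together these estimates give $Q_\psi(z,z)\ge c_1B-C_1E$. Take $\eta=1/(2C_1)$, so that $E+\eta Q_\psi\ge E/2+\eta c_1B$. This matrix has bounded entries and boundedly many per row. Hence some $\gamma(\theta)$ makes $\|K\|\le1$. ∎

### C. Splitting into distance and bearing errors

We use Ancona's inequality [18]. For every simply connected $\Omega\subsetneq\mathbb C$ and every $\phi\in C_c^\infty(\Omega)$,
$$\|\phi/\delta\|\le4\|\nabla\phi\|. \tag{9}$$

**Proposition 2:** $P(z)\le C\,(E(z)+B(z))$ for all $z$.

*Proof.* Let $G=F'$, and let $G_0$ be the orthogonal projection of $\bar G$ onto the holomorphic functions in $L^2(\Omega)$. By Weyl's lemma, the orthogonal complement of that space is the closure of $\{\partial\phi:\phi\in C_c^\infty(\Omega)\}$. Using (9) and $\|\nabla\phi\|=2\|\partial\phi\|$,
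$$\Big|\int G\,\partial\phi\Big|=\Big|\int G'\phi\Big|\le8\sqrt B\,\|\partial\phi\| .$$
Therefore $\|\bar G-G_0\|\le8\sqrt B$.

Let $F_1$ be a primitive of $(G-G_0)/2$, and let $F_2=F-F_1$. Then
$$\operatorname{Re}F_1'=\tfrac12\operatorname{Re}(\bar G-G_0),\qquad \operatorname{Im}F_2'=-\tfrac12\operatorname{Im}(\bar G-G_0).$$
So $W(F_1)+W(iF_2)\le16B$. Since $W(g)\le2E$, the splitting $f=(F_1+g)+F_2$ satisfies
$$W(F_1+g)+W(iF_2)\le C(E+B).$$

It remains to discretize. For $u\in W^{1,2}(\Omega)$, let $(\Pi u)_j$ be the value at $p_j$ of the $L^2(T_j)$ projection of $u$ onto $\operatorname{span}\{1,x,\bar x\}$. The map $\Pi$ is complex linear, and $\Pi f=z$. We claim that $R(\Pi u)\le CW(u)$.

Let $W_A$ denote $W$ restricted to a set $A$. Korn's inequality holds uniformly on triangles with angles at least $\theta$ [22]. It gives infinitesimal rigid motions $\xi_T$ with
$$h_T^{-2}\|u-\xi_T\|_{L^2(T)}^2+\|\nabla(u-\xi_T)\|_{L^2(T)}^2\le CW_T(u).$$
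Such a motion is determined by its restriction to a segment. The trace inequality on a common edge therefore gives $\sup_T|\xi_T-\xi_{T'}|^2\le CW_{T\cup T'}(u)$. Following the fans, we get $|(\Pi u)_j-\xi_T(p_j)|^2\le CW_{\tilde T}(u)$ at each vertex of $T$. The motion $\xi_T$ stretches no edge, so summing over $T$ proves the claim.

Now take $z'=\Pi(F_1+g)$ and $z''=\Pi F_2$ in the definition of $P$. ∎

### D. A bound for every competing law

The next result is immediate when $H$ is a sum of nonnegative local terms. The difficulty is that a competitor may use prestress too, and at any range $m$.

**Proposition 3:** If $H$ is of distance type, then $H[z]\le CR(z)$ for all $z$.

*Proof.* Let $L(z)=\sum_e|d_ez|^2$.

*Step 1: $H\le CL$.* Let $y\in\mathbb R^n$ and $\zeta\in\{1,i\}$. The real matrix with entries $\langle\zeta,H_{jk}\zeta\rangle$ is symmetric and has zero row sums. Hence
$$H[\zeta y]=-\tfrac12\sum_{j,k}\langle\zeta,H_{jk}\zeta\rangle(y_j-y_k)^2\le CL(y).$$
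Since $H\succeq0$, we get $H[z]\le2H[\operatorname{Re}z]+2H[i\operatorname{Im}z]\le CL(z)$.

*Step 2: replacing $z$ by slowly varying rigid motions.* Let $\mathcal M$ be the three-dimensional real space of motions $\xi(y)=b+i\omega y$, and write $\omega(\xi)=\omega$. Define
$$\xi_x(y)=F(x)+i\operatorname{Im}F'(x)\,(y-x),\qquad \xi_j=\xi_{x_j},\qquad z_j^0=\xi_j(p_j).$$
With $T=T_j$,
$$z_j-z_j^0=g(x_j)+\big(a_T-i\operatorname{Im}F'(x_j)\big)(p_j-x_j)+b_T\overline{(p_j-x_j)} .$$
By (7), the last two terms are at most $C(h_T|\operatorname{Re}a_T|+\varepsilon_T)$. The differences of $g(x_j)$ between neighbors are bounded by integrating (7) along short paths. With (2), this gives $L(z-z^0)\le CR(z)$.

Put $\varphi=\operatorname{Re}F'=\operatorname{Re}\partial f-\operatorname{Re}\partial g$. Then $\|\varphi\|^2\le CR(z)$. By Step 1 and $H\succeq0$, it now suffices to prove
$$H[z^0]\le C\|\varphi\|^2. \tag{10}$$

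As $x$ moves, $\xi_x(y)$ changes by $\varphi(x)\,dx+i\operatorname{Im}(F''(x)\,dx)(y-x)$, and $|F''|=|\nabla\varphi|$. Let $\beta_T$ be the infimum of $\varphi^\sharp$ on a disc $D(x_T,ch_T)$, with $c$ so small that twice this disc lies in $T$. Suppose that $j$ and $k$ are within $m$ edges of $T$. The short path from $x_j$ to $x_k$ is close to every point of that disc. Integrating along it gives
$$|(\xi_j-\xi_k)(x_T)|\le Ch_T\beta_T,\qquad |\omega(\xi_j-\xi_k)|\le C\frac{h_T\beta_T}{\delta(x_T)}. \tag{11}$$
Set $|\xi|_j=|\xi(p_j)|+h_j|\omega(\xi)|$. These norms are equivalent for robots a bounded number of edges apart. By (11), $|\xi_j-\xi_k|_j\le Ch_T\beta_T$. Let $Z=\sum_Th_T^2\beta_T^2$.

*Step 3: a conserved flow.* Consider the bilinear forms on $\mathcal M$ given by
$$M_{jk}(\xi,\xi')=\langle\xi(p_j),H_{jk}\xi'(p_k)\rangle .$$
They satisfy $|M_{jk}(\xi,\xi')|\le C|\xi|_j|\xi'|_j$. Moreover $M_{kj}$ is the transpose of $M_{jk}$, and $\sum_kM_{jk}=0$ because $H\mathcal N=0$.

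Split $M_{jk}=S_{jk}+A_{jk}$ into its symmetric and alternating parts. Then $S_{kj}=S_{jk}$, $A_{kj}=-A_{jk}$, and $\sum_kS_{jk}=\sum_kA_{jk}=0$. Therefore
$$H[z^0]=-\tfrac12\sum_{j,k}S_{jk}(\xi_j-\xi_k,\xi_j-\xi_k)+2\sum_{j<k}A_{jk}(\xi_j,\xi_k).$$
The first sum is $O(Z)$.

View $A_{jk}$ as a flow from $j$ to $k$, and route it along a shortest edge path $j=l_0,\dots,l_q=k$. Any alternating form $A$ satisfies
$$A(\xi_j,\xi_k)=\sum_{s}A(\xi_{l_s},\xi_{l_{s+1}})-\sum_sA(\xi_{l_s}-\xi_j,\ \xi_{l_{s+1}}-\xi_j).$$
So the rerouting changes the second sum by $O(Z)$. It produces a divergence-free flow $\tilde A_e$ on the edges, with $|\tilde A_e(\xi,\xi')|\le C|\xi|_j|\xi'|_j$ for each endpoint $j$ of $e$.

A divergence-free flow on a triangulated disc is a combination of the boundaries of the triangles. Thus there are alternating forms $\Phi_T$ with $\tilde A_e=\Phi_{\text{left}}-\Phi_{\text{right}}$, where $\Phi=0$ on the outer face. Summing around each counterclockwise triangle $(j,k,l)$ gives
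$$H[z^0]=2\sum_T\Phi_T(\xi_k-\xi_j,\ \xi_l-\xi_j)+O(Z). \tag{12}$$

*Step 4: bounding $\Phi$.* Use the basis of $\mathcal M$ formed by the translations $1$ and $i$ and the rotation $\tau_x(y)=i(y-x)$. Define
$$\alpha_T=\Phi_T(1,i),\qquad \Gamma_T(x)=\Phi_T(1,\tau_x)+i\,\Phi_T(i,\tau_x).$$
Since $\tau_x=\tau_0-ix$, we have
$$\Gamma_T(x)=\Gamma_T(0)-\alpha_Tx .$$
The key point is that this function is holomorphic. Expanding in the basis also gives
$$|\Phi_T(\xi,\xi')|\le|\alpha_T||\xi(x)||\xi'(x)|+|\Gamma_T(x)|\big(|\xi(x)||\omega(\xi')|+|\omega(\xi)||\xi'(x)|\big). \tag{13}$$

If two faces share an edge at $p_j$, their functions $\Gamma_T$ differ at $p_j$ by at most $C|\tau_{p_j}|_j=Ch_j$. This includes the outer face, whose function is zero. Let $\Gamma$ be piecewise affine, equal to $\Gamma_{T_j}(p_j)$ at interior vertices and to zero at boundary vertices. Extend it by zero. Following the fans shows that $|\Gamma-\Gamma_T|\le Ch_T$ on $T$. Both functions are affine on $T$, so
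$$|\bar\partial\Gamma|\le C,\qquad |\alpha_T|\le C+|\nabla\Gamma|\quad\text{on }T. \tag{14}$$

Fix $x\in\Omega$ and a nearest boundary point $w_1$. The complement of $\Omega$ is connected and unbounded, so it contains a point $w_2$ with $|w_2-w_1|=2\delta(x)$. The function $\Gamma$ is Lipschitz with compact support, so it is the Cauchy transform of $\bar\partial\Gamma$. It vanishes at $w_1$ and $w_2$. Its second divided difference at $x,w_1,w_2$ is therefore
$$\frac{\Gamma(x)}{(x-w_1)(x-w_2)}=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\Gamma(y)\,dy}{(x-y)(w_1-y)(w_2-y)} .$$
The three poles have mutual distances between $\delta(x)$ and $3\delta(x)$. By scaling and (14), the integral is at most $C/\delta(x)$. Hence
$$|\Gamma|\le C\delta. \tag{15}$$

Next let $r=(2\Lambda+1)\delta(y)$. Let $\chi$ be a cutoff that equals one on $D(y,r)$, is supported in $D(y,2r)$, and has gradient at most $C/r$. By (14) and (15),
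$$\int|\partial(\chi\Gamma)|^2=\int|\bar\partial(\chi\Gamma)|^2\le Cr^2 .$$
Consequently
$$\int_{N(y)}(1+|\nabla\Gamma|)\le C\delta(y)^2. \tag{16}$$

*Step 5: conclusion.* By (15), $|\Gamma_T(x_T)|\le C\delta(x_T)$. Insert this, (11) and (14) into (13) at $x=x_T$. Then (12) gives
$$H[z^0]\le C\sum_Th_T^2\beta_T^2\big(1+|\nabla\Gamma|_T\big)\le C\int_\Omega(1+|\nabla\Gamma|)(\varphi^\sharp)^2 ,$$
where $|\nabla\Gamma|_T$ is the constant value on $T$. Lemma 2 and (16) now prove (10). ∎

### E. Main result

**Theorem 1:** Let the template be a triangulated simple polygon with angles at least $\theta$. The matrix $K$ of Algorithm 1 is Hermitian, positive semidefinite and supported on the edges, with $\|K\|\le1$ and $\ker K=\mathcal S$. Let $\lambda_1\le\dots\le\lambda_{n-2}$ be its nonzero eigenvalues.

(a) For all $z$,
$$K[z]\asymp P(z)\asymp E(z)+B(z).$$

(b) Every local gradient law of shape type and range $m$ satisfies
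$$H\preceq C(\theta,m)\,K .$$

(c) Every local gradient law of distance type or bearing type and range $m$ satisfies
$$\mu_k(H)\le C(\theta,m)\,\lambda_k,\qquad k=1,\dots,n-2 .$$

*Proof.* The basic properties follow from Property 1, Proposition 1 and (1). Propositions 1 and 2 give
$$P\le C(E+B)\le CK. \tag{17}$$

If $H$ is of bearing type, the form $z\mapsto H[iz]$ is of distance type. Proposition 3 then gives $H[z]\le CR(iz)$. If $H$ is of shape type, both bounds apply. For any splitting $z=z'+z''$,
$$H[z]\le2H[z']+2H[z'']\le C\big(R(z')+R(iz'')\big).$$
Thus $H\le CP$. With (17) this proves (b), and the choice $H=K$ proves (a).

For (c), multiplication by $i$ is an isometry that preserves $\mathcal S$. Hence, for either type, Proposition 3 and the min–max principle give $\mu_k(H)\le C\mu$, where $\mu=\mu_k(R)$.

Let $X$ be the complex span of $\mathbf 1$, $p$ and the first $k-1$ eigenvectors of $\hat R$. Its complex dimension is at most $k+1$. For $z\perp X$ and any $y$,
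$$\mu\,\langle z,y\rangle^2\le\|z\|^2\hat R[y]\le\|z\|^2R(y).$$
The same holds for $iz$, which is also orthogonal to $X$. For a splitting $z=z'+z''$ we have $\|z\|^2=\langle z,z'\rangle+\langle iz,iz''\rangle$. Therefore
$$\mu\|z\|^2\le2P(z)\le CK[z]\qquad\text{for all } z\perp X .$$
By the min–max principle, the $(k+2)$-th eigenvalue of $K$, which is $\lambda_k$, is at least $c\mu$. ∎

**Corollary 1:** For every local gradient law of any of the three types, $\lambda_1\ge c\,\mu_1(H)$ and $\operatorname{Var}(K)\le C\operatorname{Var}(H)$.

*Proof.* Apply (c). As a real operator, $K$ has each $\lambda_k$ twice, so $\operatorname{Var}(K)=\sum_k\lambda_k^{-1}$. ∎

### F. Stability with changes in topology

**Theorem 2:** Suppose that each $r_j(t)$ is measurable with values in $\{0\}\cup[r_-,r_+]$, where $r_->0$. Suppose also that, in every interval of length $\tau$, each robot receives commands for a total time of at least $\tau_0>0$. Then, from every initial position and heading, every solution of (5) converges to a point of $\mathcal S$, and
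$$K[z(t)]\le2e^{-c\lambda_1t}K[z(0)] .$$
Here $c$ depends only on $k_v,k_\omega,r_\pm,\tau,\tau_0$. No dwell time is required.

*Proof.* Constants in this proof depend only on the listed parameters. Let $V=K[z]/2$ and $q_j=u_je^{-i\vartheta_j}$, and let $o_j(t)$ be the indicator of $r_j(t)>0$. Since $\|K\|\le1$,
$$\dot V=-k_v\sum_jr_j(\operatorname{Re}q_j)^2,\qquad \|\dot u\|^2\le\|\dot z\|^2\le-k_vr_+\dot V,\qquad 2\lambda_1V\le\|u\|^2\le2V .$$
The function $\Psi=\sum_j|u_j|\operatorname{Re}q_j$ is $C^1$ in $(u,\vartheta)$ and satisfies $|\Psi|\le2V$. Almost everywhere,
$$\dot\Psi\ge k_\omega\sum_jo_j(\operatorname{Im}q_j)^2-2\|u\|\|\dot u\| .$$
The value of $\omega_j$ at $u_j=0$ does not affect this inequality.

Fix $t_0$, and integrate over a whole number of windows of length $\tau$ starting at $t_0$. Let $V_0=V(t_0)$ and $I=\int\|u\|^2dt$. The relations for $\dot V$ and $\dot\Psi$ give
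$$\int\|\dot u\|^2dt\le CV_0,\qquad \int\sum_jo_j|u_j|^2dt\le C\big(V_0+\sqrt{IV_0}\big).$$
On each window,
$$\max|u_j|^2\le\frac2{\tau_0}\int o_j|u_j|^2dt+2\tau\int|\dot u_j|^2dt .$$
Summing over robots and windows gives $I\le C(V_0+\sqrt{IV_0})$, and so $I\le CV_0$.

It follows that $\lambda_1\int_{t_0}^\infty V\,dt\le CV(t_0)$. Since $V$ is nonincreasing, it halves within each time $C/\lambda_1$. This is the stated estimate. Finally, $\|\dot z\|\le C\sqrt V$ is integrable, so $z$ converges, and its limit lies in $\ker K=\mathcal S$. ∎

**Remark 1:** The set $\mathcal S$ includes configurations of zero size. For fixed signals $r_j$, adding $ap$ to a solution gives another solution. In each such family, exactly one value of $a\in\mathbb C$ leads to zero size.

## VI. Examples

### A. Convex formations

Call a law *locally nonnegative* if $U=\sum_\nu U_\nu$, where each $C^2$ term is nonnegative, involves robots at most $m$ edges apart, and vanishes on the similar copies of the template. The cost of [1] with local views has this form, as do sums of squared angle errors.

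**Corollary 2:** Let $\Omega$ be convex, with inradius $\varrho$ and sufficiently large diameter $\ell$, and let all edge lengths lie in $[1,h_0]$. Allow constants to depend on $h_0$. Then the best rate of any local gradient law of shape type is of order $\varrho^2/\ell^4$, and $K$ attains it. Every locally nonnegative law has rate at most $C/\ell^4$.

*Proof.* On convex domains with a bounded ratio of diameter to inradius, the improved Poincaré inequality [23] states that $\min_a\|\phi-a\|\le C\|\delta\nabla\phi\|$. Stretching $\Omega$ perpendicularly to a diameter by the factor $\ell/\varrho$ produces such a domain. So the inequality holds on $\Omega$ with constant $C\ell/\varrho$. Applying it to $F'$ gives
$$\min_a\|\nabla(f-ax)\|^2\le C(\ell/\varrho)^2(E+B).$$
The Poincaré inequality on convex domains [24] has constant at most $\ell$. Since $\|f\|\asymp\|z\|$, we get $\lambda_1\ge c\varrho^2/\ell^4$.

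For the converse, take $z_j=p_j^2$. The entries of $z-ap-b\mathbf 1$ have the form $(p_j-y_1)(p_j-y_2)$. We have $n\asymp\ell\varrho$, and a disc of radius $\epsilon\ell$ contains at most $C(\epsilon\ell+1)\varrho$ robots. So half of the robots are at distance at least $c\ell$ from both roots, and
$$\operatorname{dist}(z,\mathcal S)^2\ge cn\ell^4 .$$
Also $|\nabla(f-x^2)|\le C$, which gives $E\le Cn$ and $\|F'-2x\|^2\le Cn$. Lemma 2 with $\kappa=1$ then gives $B\le C\varrho^2n$. Theorem 1(a) and (b) yield the upper bound $C\varrho^2/\ell^4$.

For a locally nonnegative law, each Hessian $H_\nu$ is positive semidefinite and annihilates $\mathcal S$. On its robots, $z$ is within $C$ of an element of $\mathcal S$. Hence $H[z]\le C\sum_\nu\operatorname{tr}H_\nu\le Cn$, and $\mu_1(H)\le C/\ell^4$. ∎

Prestress thus improves the rate by a factor of order at least $\varrho^2$ over every locally nonnegative law.

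### B. A formation with a hole

Let $\zeta=e^{2\pi i/M}$. Place robots at $M\zeta^j$ and $(M-1)\zeta^j$, and triangulate the ring between them. The angles are bounded below uniformly in $M$. No vertex is deep, so Algorithm 1 gives $K=\gamma E\le CR$.

On the outer polygon, let $H$ be the circulant Hermitian matrix whose eigenvalue at the mode $(\zeta^{jk})_j$ is
$$\tfrac12\big[\cos(\pi/M)-\cos((2k-1)\pi/M)\big].$$
This is the form in the polygonal isoperimetric inequality [25]. It couples only neighbors, is positive semidefinite, and vanishes for $k=0,1$. So it is of shape type.

Take $z_j=G(p_j)$ with $G(x)=x^3/(3M^2)+M^2/x$. On the outer polygon only the modes $k=3$ and $k=-1$ occur, so $H[z]\ge cM$. On the ring $\operatorname{Re}G'=O(1/M)$, so $R(z)\le C/M$. Thus Proposition 3 and Theorem 1(b) fail here by a factor of order $M^2$.

## VII. Practical Discussion and Conclusion

For simply connected triangulated formations, the results have three consequences.

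- Adding a known scale or a compass improves the best local gradient law by at most a constant factor, both in decay rate and in shape variance. The uncalibrated law is also linear and converges to $\mathcal S$ globally.
- One set of gains is near-optimal for all modes. Apart from two scalar constants, it is computed from the template and its distance to the boundary, without a semidefinite program.
- A camera needs to see only one robot and its neighbors, which is at most $1+2\pi/\theta$ robots. The value $K[z]$ is a Lyapunov function for every assignment of robots to cameras.

*Limitations and possible improvements:* The constants, including $\eta$, are not optimized, and we report no simulations. The comparison concerns memoryless gradient laws at the target. It does not cover nonsymmetric gains, controllers with internal states, or laws that fix both size and orientation, and these may be faster. Visibility of each robot's neighbors is assumed, and collisions are not addressed. Finally, the ring shows that holes allow forms of prestress that a disc does not. The optimal law for multiply connected formations remains open.
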